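# The Conjugate Mechanism for Unbiased Differential Privacy on Every Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privatized data must often satisfy linear equations and inequalities. Additive noise violates such constraints, and projecting back onto them introduces bias. The Dirichlet mechanism avoids both defects on the unit simplex, for inputs that keep a margin from its boundary. We show that both can be avoided on every polyhedron $\{x\ge 0: Ax=c\}$, with guarantees that depend on neither $A$ nor the dimension. Suppose that inputs have $\ell_1$-sensitivity $b$ and entries at least $\eta$. Whenever $\eta>b/\epsilon$, our mechanism is $(\epsilon,0)$-differentially private, always feasible, and exactly unbiased. Its covariance is at most $1+O(b^2/(\epsilon\eta)^2)$ times that of Laplace noise obeying only the equations, as $\epsilon\eta/b$ grows. Over the class of all polytopes, neither the threshold $b/\epsilon$ nor the limiting variance $2b^2/\epsilon^2$ can be improved. We also prove a dimension-free counterpart for Gaussian noise. Finally, we privatize a policy in a Markov decision process while exactly preserving its expected value for every reward function.

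## I. Introduction

Sensitive data used in decision-making often lie in a polyhedron. Probabilities are non-negative and sum to one, traffic is conserved at each junction, and a census table must agree with its published totals. Two properties are wanted from a private version of such data. It should be *feasible*, so that it can be used wherever the original could. It should also be *unbiased*, so that errors cancel under aggregation.

The standard tools of differential privacy [1] provide one property at a time. Noise confined to a subspace or lattice is unbiased and respects linear equations [2]–[4], but it produces negative entries. Enforcing non-negativity by projection creates bias [5], [6], which has been observed in demonstration data for the U.S. Census [2]. Non-negativity also has an unavoidable cost in accuracy when counts may be zero [7]. Bounded unbiased mechanisms for a scalar are studied in [8].

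Gohari, Wu, Hale and Topcu [9] obtained both properties on the unit simplex by sampling from a Dirichlet distribution whose mean is the input. They proved $(\epsilon,\delta)$-differential privacy for inputs bounded away from the boundary. Later work extends the analysis and applies it to Markov models [10]–[13]. Some margin is indispensable for pure privacy, because an unbiased non-negative estimate of zero must equal zero. This raises three questions. Which constraint sets admit such a mechanism? How large must the margin be? How much accuracy is lost?

Our main contribution answers these questions for polyhedra. We introduce the *conjugate mechanism*, which is feasible and unbiased on any set $\{x\ge0:Ax=c\}$. For a noise scale $\sigma$, sensitivity $b$ and margin $\eta$, it is $(\epsilon,0)$-differentially private with

$$\epsilon=b\left(\frac1\sigma+\frac1\eta-\frac1{\sigma+\eta}\right).$$

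Its covariance is no larger than that of Laplace noise of scale $\sigma$ projected onto $\ker A$ (Theorems 1 and 2). Thus a margin of a few noise scales makes the inequalities almost free, however many there are and however the equations couple them. This holds even though, at such a margin, independent Laplace noise violates a constant fraction of the inequalities. Matching lower bounds show that $b/\epsilon$ is the exact margin threshold for the class of polytopes, and that the leading constant in the variance is optimal (Theorem 3). To our knowledge, no earlier private mechanism is feasible and unbiased on general polyhedra with dimension-free guarantees.

The result applies to averages, and it gives unbiased, non-negative, integer tables with exact row and column totals. We also treat Gaussian noise and $\ell_2$-sensitivity (Theorem 4). We then take up the question with which [9] ends, namely how privatizing a policy affects its accumulated reward. We show that the expected change can be made exactly zero, for all reward functions at once (Theorem 5).

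Several of our ingredients are known. The integration by parts that gives unbiasedness is that of Diaconis and Ylvisaker [14]. Our output distribution is a moment measure in the sense of [15], and Lemma 1 adapts Fathi's Stein kernel for such measures [16]. As $\sigma\to\infty$, the distribution becomes the Wachspress coordinates of a polytope [17]. The lower bounds use an argument of fingerprinting type [18], and the optimality of Laplace noise under a Lipschitz notion of privacy appears in [19]. The Gaussian construction inverts a perturbed optimizer [20]. The determinant in Section VII appears in work on value functions [21] and on Dirichlet environments [22]. The main new step is a choice of regularizer for which the output density factors over the coordinates, together with a coordinatewise bound on the derivative of its normalizing constant.

## II. Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th standard basis vector. For public $A$ and $c$, and for $\eta>0$, define

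$$K=\{x\in\mathbb R^n: Ax=c,\ x\ge0\},\qquad K_\eta=\{x\in K: x_i\ge\eta\text{ for all }i\}.$$

Let $K^\circ$ be the set of points of $K$ with positive entries. We assume that $K^\circ\neq\emptyset$ and that $L=\ker A$ is nonzero. Other linear inequalities are represented by slack coordinates. A polytope is a bounded polyhedron.

We write $\Pi$ for the orthogonal projection onto $L$ and set $u_i=\Pi e_i$. The symbol $\preceq$ denotes the positive semidefinite order, and $z^\pm=\max(\pm z,0)$. Scalar functions act on vectors entrywise.

### B. Differential Privacy

**Definition 1.** Vectors $p,q\in K_\eta$ are *$b$-adjacent* if $\|p-q\|_1\le b$.

**Definition 2.** A mechanism $\mathcal M$ is a Markov kernel from $K_\eta$ to $\mathbb R^n$. It is *$(\epsilon,\delta)$-differentially private* if

$$\mathbb P[\mathcal M(p)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(q)\in E]+\delta$$

for all $b$-adjacent $p,q$ and all Borel sets $E$. It is *feasible* if $\mathcal M(p)\in K$ almost surely, and *unbiased* if $\mathbb E[\mathcal M(p)]=p$, for every $p\in K_\eta$.

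### C. Conjugate Mechanism

Fix $\sigma>0$ and define

$$\psi(z)=\Big(1+\frac{|z|}\sigma\Big)\log\Big(1+\frac{|z|}\sigma\Big)-\frac{|z|}\sigma,\qquad \tau(z)=\sigma(\sigma+|z|).$$

The function $\psi$ is $C^2$ and superlinear, with $\psi(0)=\psi'(0)=0$ and $\psi''=1/\tau$. It is chosen so that

$$h(z):=e^{\psi(z)-z\psi'(z)}=\Big(1+\frac{|z|}\sigma\Big)e^{-|z|/\sigma},\qquad \frac{h(z)}{\tau(z)}=\frac{e^{-|z|/\sigma}}{\sigma^2}. \tag{1}$$

For $p\in K^\circ$ and $y\in L$, let

$$\Phi_p(y)=\max_{x\in K}\Big\{\langle y,x-p\rangle-\sum_{i=1}^n\psi(x_i-p_i)\Big\}. \tag{2}$$

The maximizer $x_p(y)$ exists and is unique. Hence $\Phi_p$ is convex and $C^1$ on $L$, with gradient $x_p(y)-p$. Put $r=\min(\sigma,p_1,\dots,p_n)$. Taking $x=p+ry/\|y\|_2$ and using $\psi(z)\le z^2/(2\sigma^2)$ gives

$$\Phi_p(y)\ge r\|y\|_2-\tfrac12. \tag{3}$$

Therefore $\mathrm B(p)=\int_Le^{-\Phi_p(y)}\,dy$ is finite.

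**Definition 3.** On input $p\in K^\circ$, the *conjugate mechanism* $\mathcal M_\sigma$ draws $Y\in L$ with density $e^{-\Phi_p}/\mathrm B(p)$ and releases only $X=x_p(Y)$.

The mechanism is feasible by construction. We write $Z=X-p$ for its error.

**Lemma 1.** *The conjugate mechanism is unbiased. Moreover, let $g:\mathbb R\to\mathbb R$ be bounded, non-decreasing, Lipschitz and piecewise $C^1$, with $g'$ set to zero at its corners. Then for every $a\in\mathbb R^n$,*

$$\mathbb E\big[\langle a,Z\rangle\, g(\langle a,Z\rangle)\big]\le\mathbb E\Big[g'(\langle a,Z\rangle)\sum_{i=1}^na_i^2\,\tau(Z_i)\Big]. \tag{4}$$

The proof is in the Appendix.

*Remark.* On the unit simplex, replace the sum in (2) by $k\sum_ix_i\log x_i$. Then $x_i\propto e^{y_i/k}$, $e^{-\Phi_p(y)}=\prod_ix_i^{kp_i}$, and $dy\propto dx/\prod_ix_i$. The same recipe therefore produces exactly the Dirichlet mechanism of [9].

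*Remark.* The density of $Y$ is log-concave, and evaluating it up to normalization requires one convex program. Rejection sampling from the envelope (3) is exact, though slow in high dimension. Polynomial-time samplers [23] give approximate samples. An error $\alpha$ in total variation turns $(\epsilon,0)$-privacy into $(\epsilon,(1+e^\epsilon)\alpha)$-privacy. Our theorems concern the exact distribution.

## III. Conjugate Mechanism for Differential Privacy of Identity Queries

The output may land on any face of $K$, and we do not assume that $K$ is simple. We first find the output distribution face by face, and then differentiate it with respect to the input.

### A. Computing the Output Distribution

For a nonempty face $F$ of $K$, including $K$ itself, let $I(F)$ be the set of coordinates that vanish on $F$. The direction space of $F$ is

$$L_F=\{v\in L:v_i=0\text{ for all }i\in I(F)\}.$$

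Its normal cone $N_F\subseteq L$ is generated by the vectors $-u_i$, $i\in I(F)$, and spans the orthogonal complement of $L_F$ in $L$. This cone is pointed, since $\langle-u_i,x-p\rangle=p_i>0$ for $x\in F$, $p\in K^\circ$ and $i\in I(F)$.

Fix, independently of the input, a triangulation of each $N_F$ using these generators. Each maximal cone of the triangulation is indexed by a set $J\subseteq I(F)$ for which the $u_j$, $j\in J$, are linearly independent. For $F=K$ we take $J=\emptyset$.

The optimality condition for (2) states that $x_p(y)=x\in\operatorname{relint}F$ exactly when $y\in\Pi\psi'(x-p)+N_F$. Thus each $y\in L$ can be written as

$$y=\Pi\psi'(x-p)-\sum_{j\in J}\lambda_ju_j,\qquad x\in\operatorname{relint}F,\quad\lambda_j\ge0. \tag{5}$$

The right side is $C^1$ in $(x,\lambda)$, which ranges over a set of dimension $\dim L$. The boundaries of the cones therefore contribute a null set, and almost every $y$ determines $(F,J,x,\lambda)$ uniquely.

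Let $\Omega$ be the set of tuples $(F,J,S,x)$ with $F,J,x$ as above, $S\subseteq[n]\setminus I(F)$, and $|S|=\dim F$.

**Lemma 2.** *There is a measure on $\Omega$, independent of $p$, such that the law of $(F,J,X)$ is a marginal of the distribution on $\Omega$ with density*

$$\frac1{\mathrm B(p)}\prod_{i=1}^nw_i,\qquad w_i=\begin{cases}\sigma^{-2}e^{-|x_i-p_i|/\sigma},&i\in S,\\ h(p_i)/p_i,&i\in J,\\ h(x_i-p_i),&\text{otherwise.}\end{cases} \tag{6}$$

*Given $(F,J,X)$, each $\lambda_j$, $j\in J$, is exponentially distributed with mean $1/p_j$.*

*Proof.* Put $z=x-p\in L$. For $j\in J$ we have $\langle u_j,z\rangle=z_j=-p_j$. Substituting (5) into (2) and using (1) gives

$$e^{-\Phi_p(y)}=\prod_{i=1}^nh(z_i)\prod_{j\in J}e^{-\lambda_jp_j}.$$

Let the columns of $V$ be an orthonormal basis of $L_F$. The derivative of the map (5) is block triangular with respect to $L_F$ and its orthogonal complement. By the Cauchy–Binet formula, its absolute determinant is

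$$c_J\det\big(V^T\operatorname{diag}(1/\tau(z_i))V\big)=c_J\sum_{|S|=\dim F}\det(V_S)^2\prod_{i\in S}\frac1{\tau(z_i)}.$$

Here $c_J$ is the volume of the parallelepiped spanned by the $u_j$, $j\in J$, the matrix $V_S$ consists of the rows of $V$ indexed by $S$, and empty determinants equal one. The rows of $V$ indexed by $I(F)$ vanish, so only sets $S$ disjoint from $I(F)$ contribute.

The determinant does not involve $\lambda$, which proves the last claim. Integrating out $\lambda_j$ gives the factor $1/p_j$. By (1) and the evenness of $h$, we obtain (6) with respect to $c_J\det(V_S)^2$ times Lebesgue measure on $F$. For a vertex, Lebesgue measure means a unit point mass. ∎

### B. Computing $\epsilon$

Each factor $w_i$ depends on just one entry of $p$. It remains to control $\mathrm B(p)$, whose derivative is governed by the probability of hitting each constraint.

**Lemma 3.** *For every $i\in[n]$, we have $\mathbb E|Z_i|\le\sigma$ and $\mathbb P[X_i=0]\le\sigma/(\sigma+p_i)$.*

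*Proof.* Apply (4) with $a=e_i$ and $g(z)=z^+/(\sigma+z^+)$. For $z>0$,

$$zg(z)-\tau(z)g'(z)=\frac{z^2-\sigma^2}{\sigma+z}=z-\sigma.$$

Hence $\mathbb E[Z_i^+]\le\sigma\,\mathbb P[Z_i>0]$. The function $-g(-z)$ likewise gives $\mathbb E[Z_i^-]\le\sigma\,\mathbb P[Z_i<0]$. Adding these proves the first claim. By unbiasedness,

$$p_i\,\mathbb P[X_i=0]\le\mathbb E[Z_i^-]=\mathbb E[Z_i^+]\le\sigma\big(1-\mathbb P[X_i=0]\big),$$

which proves the second. ∎

**Lemma 4.** *Let $p(t)=q+tv$, $0\le t\le1$, be a segment in $K^\circ$. Let $\beta_i(t)$ be the probability that $i\in J$ on input $p(t)$. Then $\log\mathrm B(p(t))$ is absolutely continuous, and for almost every $t$,*

$$\frac d{dt}\log\mathrm B(p(t))=-\sum_{i=1}^n\frac{v_i\,\beta_i(t)}{p_i(t)}.$$

*Proof.* For fixed $y$, the maximizer in (2) is unique and stays bounded along the segment. The feasible set does not depend on $t$. The envelope theorem, (5), and $v\in L$ therefore give

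$$\frac d{dt}\Phi_{p(t)}(y)=\langle\psi'(x-p(t))-y,\,v\rangle=\sum_{j\in J}\lambda_jv_j.$$

By Lemma 2,

$$\int_L\Big|\frac d{dt}e^{-\Phi_{p(t)}(y)}\Big|\,dy\le\mathrm B(p(t))\sum_{i}\frac{|v_i|}{p_i(t)},$$

which is bounded in $t$ by (3). Fubini's theorem shows that the positive function $\mathrm B(p(t))$ is absolutely continuous, with derivative $-\mathrm B(p(t))\,\mathbb E\big[\sum_{j\in J}\lambda_jv_j\big]$. The conditional means in Lemma 2 give the formula. ∎

We can now state the privacy guarantee. Define

$$\varphi(u)=\frac u\sigma+\log\frac u{u+\sigma}\quad(u>0),\qquad\kappa(t)=\frac t2\left(\sqrt{\frac{t+3}{t-1}}-1\right)\quad(t>1).$$

**Theorem 1.** *For every polyhedron $K$, all $p,q\in K^\circ$, and all Borel sets $E$,*

$$\mathbb P[\mathcal M_\sigma(p)\in E]\le\exp\Big(\sum_{i=1}^n|\varphi(p_i)-\varphi(q_i)|\Big)\,\mathbb P[\mathcal M_\sigma(q)\in E]. \tag{7}$$

*In particular, if $\eta>b/\epsilon$ and*

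$$\sigma=\kappa(\epsilon\eta/b)\,\frac b\epsilon, \tag{8}$$

*then $\mathcal M_\sigma$ is feasible, unbiased and $(\epsilon,0)$-differentially private on $K_\eta$. If $K$ is a polytope, a mechanism with these three properties also exists when $\eta=b/\epsilon$.*

*Proof.* Note that

$$\varphi'(u)=\frac1\sigma+\frac{\sigma}{u(u+\sigma)}=\frac1\sigma+\frac1u-\frac1{\sigma+u}.$$

Fix a point of $\Omega$, and let $s_i=\partial\log w_i/\partial p_i$ and $z_i=x_i-p_i$. Since $h'(z)/h(z)=-z/\tau(z)$, the three cases of (6) give, respectively,

$$s_i=\frac{\operatorname{sgn}z_i}\sigma,\qquad s_i=-\frac{p_i}{\tau(p_i)}-\frac1{p_i}=-\varphi'(p_i),\qquad s_i=\frac{z_i}{\tau(z_i)}.$$

In every case $-\varphi'(p_i)\le s_i\le1/\sigma$. Because $i\in J$ implies $X_i=0$, Lemma 3 gives

$$0\le\frac{\beta_i}{p_i}\le\frac\sigma{p_i(p_i+\sigma)}=\varphi'(p_i)-\frac1\sigma.$$

It follows that $|s_i+\beta_i/p_i|\le\varphi'(p_i)$.

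Now move the input along $p(t)=q+tv$, where $v=p-q$. By Lemma 4, the logarithm of the density (6) is absolutely continuous in $t$, with derivative $\sum_iv_i\big(s_i+\beta_i/p_i(t)\big)$ almost everywhere. Its total change is at most

$$\sum_i\int_0^1|v_i|\,\varphi'(p_i(t))\,dt=\sum_i|\varphi(p_i)-\varphi(q_i)|.$$

Integrating over the points of $\Omega$ with $x\in E$ proves (7).

The function $\varphi'$ is decreasing, so the exponent in (7) is at most $b\varphi'(\eta)$ for adjacent inputs. Writing $\eta=tb/\epsilon$ and $\sigma=\kappa b/\epsilon$ turns the equation $b\varphi'(\eta)=\epsilon$ into $\kappa^2+t\kappa=t^2/(t-1)$. Its positive root is $\kappa(t)$.

Finally, suppose that $K$ is bounded and let $\sigma\to\infty$. Then $\Phi_p(y)$ converges uniformly to $\max_{x\in K}\langle y,x-p\rangle$. For almost every $y$ this linear program has a unique solution, and $x_p(y)$ converges to it. Hence $\mathcal M_\sigma(p)$ converges weakly. The limit is feasible and unbiased, and it satisfies (7) with exponent $\sum_i|\log(p_i/q_i)|$. For adjacent inputs this is at most $b/\eta$. ∎

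*Remark.* We have $\kappa(2)<1.24$, $\kappa(5)<1.04$, and $\kappa(t)=1+O(t^{-2})$ as $t\to\infty$. The required noise scale thus quickly approaches the scale $b/\epsilon$ of the unconstrained Laplace mechanism.

## IV. Conjugate Mechanism for Differential Privacy of Average and Counting Queries

We next consider averages, integer counts, and data with no margin at all.

**Corollary 1.**

1. *Consider collections of $N$ vectors in $K$ whose average lies in $K_\eta$. Call two collections adjacent if they differ in one vector, by at most $b$ in $\ell_1$-norm. If $N\epsilon\eta>b$, then applying $\mathcal M_\sigma$ to the average, with $\sigma=\kappa(N\epsilon\eta/b)\,b/(N\epsilon)$, is feasible, unbiased and $(\epsilon,0)$-differentially private.*
2. *If $A$ is totally unimodular and $c$ is integral, the output of $\mathcal M_\sigma$ can be made integral while keeping feasibility, unbiasedness and privacy. The variance of each entry increases by at most $1/4$.*
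3. *For any $\eta>b/\epsilon$, there is an unbiased $(\epsilon,0)$-differentially private mechanism defined on all of $K$, including its boundary, whose output always satisfies $Ax=c$ and $x_i\ge-\eta$ for every $i$.*

*Proof.* Part 1 is Theorem 1 with sensitivity $b/N$.

For part 2, the polytope $\{x\in K:\lfloor X\rfloor\le x\le\lceil X\rceil\}$ has integer vertices by the Hoffman–Kruskal theorem [24, Ch. 19]. Using only $X$, write $X$ as a convex combination of these vertices and sample one accordingly. This is unbiased post-processing. Given $X$, each entry ranges over an interval of length at most one.

For part 3, apply Theorem 1 to the input $p+\eta\mathbf 1$ in the polyhedron $\{x\ge0:Ax=c+\eta A\mathbf 1\}$, and subtract $\eta\mathbf 1$ from the output. ∎

*Remark.* Part 2 covers network flows, hierarchical counts on a tree, and two-way tables with fixed row and column totals.

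## V. Accuracy Analysis

### A. Upper Bounds

Independent Laplace noise of scale $\sigma$ has absolute moments $m!\,\sigma^m$. Its projection onto $L$, which is the mechanism of [2] for equality constraints, has covariance $2\sigma^2\Pi$. The conjugate mechanism meets both benchmarks.

**Theorem 2.** *For every polyhedron $K$ and every $p\in K^\circ$, the error of $\mathcal M_\sigma$ satisfies*

$$\operatorname{Cov}[Z]\preceq2\sigma^2\Pi,\qquad\mathbb E|Z_i|^m\le m!\,\sigma^m\quad(m=1,2,\dots),\qquad\mathbb E\|Z\|_\infty\le2\sigma\log(2n).$$

*Proof.* Apply (4) with $a=e_i$ and $g(z)=\operatorname{sgn}(z)\min(|z|,R)^m$. Letting $R\to\infty$, monotone convergence gives

$$\mathbb E|Z_i|^{m+1}\le m\sigma^2\,\mathbb E|Z_i|^{m-1}+m\sigma\,\mathbb E|Z_i|^m.$$

Starting from Lemma 3, induction gives the moment bounds. They imply $\mathbb E[e^{|Z_i|/(2\sigma)}]\le2$. Summing over $i$ and applying Jensen's inequality bounds $\mathbb E\|Z\|_\infty$.

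For $a\in L$, the same truncation with $m=1$ gives

$$\mathbb E[\langle a,Z\rangle^2]\le\sum_ia_i^2\,\mathbb E[\tau(Z_i)]\le2\sigma^2\|a\|_2^2.$$

Since $Z\in L$, this is the covariance bound. ∎

### B. Lower Bounds

For $0<\rho\le1/2$, consider the polytope

$$K^{n,\rho}=\{(x,x')\in\mathbb R^{2n}:x,x'\ge0,\ \rho x_i+x_i'=2\eta\text{ for all }i\}.$$

We identify a point with its component $x$. Outputs then lie in $[0,2\eta/\rho]^n$ and inputs lie in $[\eta,\eta/\rho]^n$. Two inputs are adjacent when their $\ell_1$-distance is at most $b'=b/(1+\rho)$.

Take a feasible, unbiased, $(\epsilon,0)$-differentially private mechanism on this polytope. Draw $\theta_1,\dots,\theta_n$ independently from $\mathcal N(\mu,\omega^2)$, and let $\bar\theta_i$ be the point of $[\eta,\eta/\rho]$ nearest to $\theta_i$. Run the mechanism on $\bar\theta$, and round each output entry without bias to a fixed finite grid in $[0,2\eta/\rho]$ that contains both endpoints. Call the result $X$, so that $\mathbb E[X\mid\theta]=\bar\theta$.

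**Lemma 5.** *Suppose that, for each grid point $x$, the function $g(t,x)$ is bounded, non-decreasing and Lipschitz in $t$. Write $g_i=g(\theta_i,X_i)$ and $g_i'=\partial_tg(\theta_i,X_i)$. Then*

$$\frac1n\sum_{i=1}^n\mathbb E\Big[g_i'-\frac{\theta_i-\mu}{\omega^2}\,g_i-\frac\epsilon{b'}|g_i|\Big]\le\frac C{\sqrt n},$$

*where $C$ depends only on $g$, $\omega$ and $\epsilon$.*

The proof is in the Appendix.

**Theorem 3.** *Fix $b,\epsilon,\eta>0$.*

1. *Every polytope admits a feasible, unbiased, $(\epsilon,0)$-differentially private mechanism on $K_\eta$ if and only if $\eta\ge b/\epsilon$.*
2. *For every $v<2b^2/\epsilon^2$, there is a polytope on which every such mechanism has, at some input, an entry of variance greater than $v$.*

*Proof.* Sufficiency in part 1 is Theorem 1. For necessity, let $\eta<b/\epsilon$. Choose $\rho$ with $\epsilon\eta(1+\rho)^2<b$, and suppose that a mechanism exists on $K^{n,\rho}$ for every $n$. Apply Lemma 5 with $\mu=(1+\rho)\eta$ and $g(t,x)=-x$. Gaussian integration by parts gives

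$$\mathbb P[\eta<\theta_1<\eta/\rho]=\frac{\mathbb E[\bar\theta_1(\theta_1-\mu)]}{\omega^2}\le\frac\epsilon{b'}\,\mathbb E[\bar\theta_1]+\frac C{\sqrt n}.$$

Letting $n\to\infty$ and then $\omega\to0$ yields $1\le\epsilon\eta(1+\rho)^2/b$, a contradiction.

For part 2, suppose that every $K^{n,\rho}$ admits a mechanism whose entries all have variance at most $v$. Choose $0<\sigma<b/\epsilon$ and $\alpha>1$ with $\alpha v<2\sigma^2$. Define

$$g_0(z)=\operatorname{sgn}(z)\,(m^2+2\sigma m),\qquad m=\min(|z|,T).$$

The quantity $\sigma g_0'-|g_0|$ equals $2\sigma^2-z^2$ for $|z|<T$, and equals $-T^2-2\sigma T$ for $|z|>T$. We fix $T$ large enough that it is at least $2\sigma^2-\alpha z^2$ in both cases.

For small $\rho$ we have $\epsilon/b'\le1/\sigma$. Lemma 5 with $g(t,x)=g_0(t-x)$ then gives

$$2\sigma^2\le\frac\alpha n\sum_i\mathbb E[(\theta_i-X_i)^2]+\frac{\sigma\sup|g_0|}\omega+\frac{\sigma C}{\sqrt n}.$$

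If the grid has mesh $d$, unbiasedness gives

$$\mathbb E[(\theta_i-X_i)^2]\le\mathbb E[(\theta_1-\bar\theta_1)^2]+v+d^2/4.$$

Take $\mu$ to be the midpoint of $[\eta,\eta/\rho]$. Let $n\to\infty$, $d\to0$, $\rho\to0$ and $\omega\to\infty$, in that order. We obtain $2\sigma^2\le\alpha v$, a contradiction. ∎

*Remark.* Theorems 1–3 place the best variance that can be guaranteed on all polytopes between $2b^2/\epsilon^2$ and $2\kappa(\epsilon\eta/b)^2\,b^2/\epsilon^2$, whenever $\eta>b/\epsilon$. A particular polytope may permit a smaller margin or variance.

## VI. Unbiased Gaussian Noise on Polyhedra

When one individual affects many entries, Gaussian noise calibrated to the $\ell_2$-sensitivity is preferable. In this case we map the noisy input into $K$ using a logarithmic barrier, and shift the input in advance to cancel the bias. For $y\in L$, define

$$G(x)=\tfrac12\|x\|_2^2-3\sigma^2\sum_i\log x_i,\qquad R(y)=\arg\max_{x\in K^\circ}\{\langle y,x\rangle-G(x)\}.$$

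Let $\xi$ be a standard Gaussian vector in $L$. We use Gaussian concentration [25, Thm. 5.5]: if $f$ is $\ell$-Lipschitz, then

$$\mathbb E\big[e^{t(f(\xi)-\mathbb Ef(\xi))}\big]\le e^{t^2\ell^2/2}\quad\text{for all }t\in\mathbb R. \tag{9}$$

**Theorem 4.** *For every polyhedron $K$ and every $p\in K^\circ$, there is a unique $\theta(p)\in L$ such that $X=R(\theta(p)+\sigma\xi)$ has mean $p$. This output lies in $K^\circ$ and satisfies*

$$\mathbb E\big[e^{\langle a,X-p\rangle}\big]\le e^{\sigma^2\|\Pi a\|_2^2/2}\quad\text{for all }a\in\mathbb R^n.$$

*Moreover, for $p,q\in K_\eta$,*

$$\|\theta(p)-\theta(q)\|_2\le\Big(1+\frac{3e\sigma^2}{\eta^2}\Big)\|p-q\|_2.$$

*Hence the mechanism has the privacy guarantees of the Gaussian mechanism with noise scale $\sigma$, with the $\ell_2$-sensitivity multiplied by $1+3e\sigma^2/\eta^2$.*

*Proof.* The maximizer is unique and satisfies $\Pi\nabla G(R(y))=y$. By the implicit function theorem, $R$ is smooth. Its derivative, as an operator on $L$, is

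$$T=(I+H)^{-1},\qquad H=3\sigma^2\sum_i\frac{u_iu_i^T}{R_i(y)^2}.$$

In particular, $0\prec T\preceq I$.

Let $G^*(y)$ be the maximum value in the definition of $R$. The function

$$\theta\mapsto\mathbb E[G^*(\theta+\sigma\xi)]-\langle\theta,p\rangle$$

has gradient $\mathbb E[R(\theta+\sigma\xi)]-p$ and Hessian $\mathbb E[T]\succ0$. It is at least $\langle\theta,x-p\rangle-G(x)$ for every $x\in K^\circ$, so it is coercive. It therefore has a unique critical point $\theta(p)$. Since $R$ is $1$-Lipschitz and $X-p\in L$, the bound on $X-p$ follows from (9).

By the inverse function theorem and the operator convexity of matrix inversion,

$$0\prec\nabla\theta(p)=(\mathbb E[T])^{-1}\preceq\mathbb E[T^{-1}]=I+\mathbb E[H].$$

To bound $\mathbb E[H]$, regard $f=\log X_i$ as a function of $\xi$. From $T^2\preceq T$ and $T^{-1}\succeq3\sigma^2u_iu_i^T/X_i^2$ we get

$$\|\nabla f\|_2^2=\frac{\sigma^2\|Tu_i\|_2^2}{X_i^2}\le\frac{\sigma^2u_i^TTu_i}{X_i^2}\le\frac13.$$

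Applying (9) with $t=1$ and $t=-2$ gives

$$p_i^2\,\mathbb E[X_i^{-2}]=\big(\mathbb E[e^f]\big)^2\,\mathbb E[e^{-2f}]\le e^{1/3}e^{2/3}=e.$$

Since $\sum_iu_iu_i^T$ is the identity on $L$, we have $\mathbb E[H]\preceq(3e\sigma^2/\eta^2)I$ for $p\in K_\eta$. Integrating along a segment in $K_\eta$ proves the Lipschitz bound. Finally, $R$ does not depend on the input, so applying it is post-processing. ∎

*Remark.* The shift $\theta(p)$ solves a stochastic convex program. We do not claim an efficient algorithm for computing it exactly.

## VII. Differential Privacy of Policies

Consider a Markov decision process with a finite state set $\mathcal S$, finite action sets, public transition probabilities $P$, and discount $\gamma\in(0,1)$. A policy $\pi$ assigns a vector $\pi_s$ in a unit simplex to each state $s$. Its value for a reward function $r$ is

$$V_r^\pi=(I-\gamma P_\pi)^{-1}r_\pi,$$

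where $P_\pi$ and $r_\pi$ are the transitions and rewards averaged under $\pi$. We assume that all entries of the input policy are at least $\eta$. Two policies are adjacent if they differ at one state, where their vectors are $b$-adjacent.

Privatizing each $\pi_s$ independently and without bias still biases the value. For example, a state that pays one per step, is kept with probability $x$, and is otherwise left for good has the strictly convex value $1/(1-\gamma x)$. A determinant removes this bias.

For each state $s$, let $\mathcal M_s$ be a feasible unbiased mechanism on its simplex. Let $Q_\pi$ be the law of the independent outputs $\tilde\pi_s=\mathcal M_s(\pi_s)$, and define

$$D(\pi)=\det(I-\gamma P_\pi),\qquad Q_\pi^*(d\tilde\pi)=\frac{D(\tilde\pi)}{D(\pi)}\,Q_\pi(d\tilde\pi).$$

**Theorem 5.** *$Q^*_\pi$ is a probability distribution, and a policy $\tilde\pi$ drawn from it has the following properties.*

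1. *$\mathbb E[V_r^{\tilde\pi}]=V_r^\pi$ for every reward function $r$.*
2. *If each $\mathcal M_s$ is $(\epsilon,\delta)$-differentially private, then releasing $\tilde\pi$ is $\big(\epsilon+\log(1+\tfrac b{2\eta}),\ \delta/\eta\big)$-differentially private.*
3. *If $\mathcal M_s(\pi_s)\sim\operatorname{Dir}(k\pi_s)$ with $k\eta>1$, then for every $r\ge0$, every state $s$ and every discount,*

$$\operatorname{Var}[V_r^{\tilde\pi}(s)]\le\left[\Big(\frac{k\eta+1}{k\eta-1}\Big)^{|\mathcal S|}-1\right]V_r^\pi(s)^2.$$

*Proof.* The determinant $D$ is positive, since it equals one at discount zero and does not vanish at any discount below one. Row $s$ of $I-\gamma P_\pi$ is $\sum_a\pi_s(a)\big(e_s-\gamma P(\cdot\mid s,a)\big)$. Hence $D$ is multilinear in the vectors $\pi_s$. By Cramer's rule, so is $W(\pi)=D(\pi)V_r^\pi(s_0)$, for any state $s_0$. The coefficients of these forms are their values at deterministic policies.

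Independence and unbiasedness give $\int D\,dQ_\pi=D(\pi)$ and $\int W\,dQ_\pi=W(\pi)$. This proves that $Q^*_\pi$ has mass one, and it proves part 1.

For part 2, let $\pi$ and $\pi'$ differ at state $s$. Let $\ell(x)$ be the value of $D$ when $\pi_s$ is replaced by $x$. This is a linear form with positive coefficients. Each entry of $\pi_s$ changes by at most $b/2$, so $\ell(\pi_s')\le(1+\frac b{2\eta})\,\ell(\pi_s)$.

For an event $E$, let $f(x)$ be the expectation of $\mathbf 1_ED$ over the independent outputs at the other states, with the vector at $s$ fixed at $x$. This function is the same for $\pi$ and $\pi'$, and $0\le f(x)\le\ell(x)\le\ell(\pi_s)/\eta$. Applying the privacy of $\mathcal M_s$ to the superlevel sets of $f$ gives

$$\ell(\pi_s)\,Q^*_\pi(E)\le e^\epsilon\,\ell(\pi_s')\,Q^*_{\pi'}(E)+\delta\,\ell(\pi_s)/\eta.$$

Dividing by $\ell(\pi_s)$ proves part 2.

For part 3, the second moment of the value is $D(\pi)^{-1}\int(W^2/D)\,dQ_\pi$. Fix the vectors at all states but one. At that state let $x\sim\operatorname{Dir}(kp)$, where $p$ is the input vector, and put $\chi_a=x_a/p_a$. As functions of $x$, the forms $W$ and $D$ have non-negative coefficients. Unless $W$ vanishes identically, both $W(x)/W(p)$ and $D(x)/D(p)$ are convex combinations of the $\chi_a$. The convexity of $t^2$ and of $1/t$ gives

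$$\mathbb E\Big[\frac{W(x)^2}{D(x)}\Big]\le\frac{W(p)^2}{D(p)}\max_{a,a'}\mathbb E\Big[\frac{\chi_a^2}{\chi_{a'}}\Big].$$

The last expectation is one if $a=a'$. Otherwise the Dirichlet moment formula gives

$$\mathbb E\Big[\frac{\chi_a^2}{\chi_{a'}}\Big]=\frac{1+1/(kp_a)}{1-1/(kp_{a'})}\le\frac{k\eta+1}{k\eta-1}.$$

Integrating out the states one at a time proves part 3. ∎

*Remark.* Taking each $\mathcal M_s$ from Theorem 1 gives pure privacy. With Dirichlet mechanisms, $Q^*_\pi$ has a simple exact sampler. Start from $\hat\pi=\pi$ and visit each state once. At state $s$, choose action $a$ with probability $\pi_s(a)D(\hat\pi^{s,a})/D(\hat\pi)$, where $\hat\pi^{s,a}$ is $\hat\pi$ changed to play $a$ at $s$. Then replace $\hat\pi_s$ by a draw from $\operatorname{Dir}(k\pi_s+e_a)$. Correctness follows from multilinearity, because weighting $\operatorname{Dir}(kp)$ by $x_a/p_a$ gives $\operatorname{Dir}(kp+e_a)$. One hidden pseudo-count per state thus removes the bias in every value function.

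## VIII. Numerical Results

We evaluate our bounds in two examples. The first is the experiment of [9], which averages $100$ vectors in the simplex with three entries, with margin $0.05$ and $b=1$. That paper reports $(1.18,\,0.05)$-differential privacy and variances close to $10^{-2}$. For $\epsilon=1.18$, Corollary 1 gives $\sigma\approx0.00869$. Since $\Pi_{ii}=2/3$, Theorem 2 bounds each variance by $1.01\times10^{-4}$, with $\delta=0$.

The second is a two-way table with public row and column totals. Swapping an attribute between two individuals gives $b=4$. If all counts are at least $8/\epsilon$, we obtain an unbiased, non-negative, integer table with the correct totals. Each cell has variance at most $49/\epsilon^2+1/4$, whatever the size of the table.

## IX. Conclusion

We have shown that feasibility, unbiasedness and pure differential privacy are compatible on every polyhedron once the margin exceeds $b/\epsilon$. This threshold is sharp over all polytopes, and above it the accuracy quickly approaches that of Laplace noise. Gaussian noise admits a similar dimension-free guarantee, and policies can be privatized with no change in expected reward.

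It remains open to sample the conjugate mechanism exactly in polynomial time, and to determine the optimal margin for an arbitrary individual convex set.

## Appendix

### A. Proof of Lemma 1

If $\Pi a=0$, then $\langle a,Z\rangle=0$ and there is nothing to prove. Otherwise, fix $y\in L$ orthogonal to $\Pi a$ and set

$$y_t=y+t\,\Pi a,\qquad z_t=x_p(y_t)-p,\qquad\phi(t)=\Phi_p(y_t),\qquad\zeta(t)=\phi'(t)=\langle a,z_t\rangle.$$

By (3), the convex function $\phi$ tends to infinity in both directions. Hence

$$\int_{\mathbb R}\zeta e^{-\phi}\,dt=0,\qquad\int_{\mathbb R}|\zeta|e^{-\phi}\,dt=2\max_te^{-\phi(t)}\le2e^{1/2-r\|y\|_2}.$$

Integrating over $y$ shows that $\langle a,Z\rangle$ is integrable with mean zero. This proves unbiasedness.

Optimality in (2) gives $\langle y_t-\psi'(z_t),\,z_s-z_t\rangle\le0$ for all $s,t$. Adding the same inequality with $s$ and $t$ exchanged, we find

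$$\langle\psi'(z_t)-\psi'(z_s),\,z_t-z_s\rangle\le(t-s)\,\langle a,z_t-z_s\rangle.$$

The path $z_t$ is continuous, and $\psi''$ has a positive lower bound on compact sets. It follows that $z_t$ is locally Lipschitz. Dividing by $(t-s)^2$ and letting $s\to t$ gives

$$\sum_i\frac{\dot z_{t,i}^2}{\tau(z_{t,i})}\le\langle a,\dot z_t\rangle=\zeta'(t)$$

for almost every $t$. By the Cauchy–Schwarz inequality, $\zeta'(t)^2\le\zeta'(t)\sum_ia_i^2\tau(z_{t,i})$. Thus

$$0\le\zeta'(t)\le\sum_ia_i^2\,\tau(z_{t,i}).$$

The chain rule $(g\circ\zeta)'=g'(\zeta)\zeta'$ holds almost everywhere. On the set where $\zeta$ equals a corner of $g$, both sides vanish almost everywhere. Since $g$ is bounded, integration by parts has no boundary terms, and

$$\int_{\mathbb R}\zeta\,g(\zeta)\,e^{-\phi}\,dt=\int_{\mathbb R}g'(\zeta)\,\zeta'\,e^{-\phi}\,dt\le\int_{\mathbb R}g'(\zeta)\sum_ia_i^2\,\tau(z_{t,i})\,e^{-\phi}\,dt.$$

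Integrating over $y$ and normalizing proves (4). ∎

### B. Proof of Lemma 5

Let $\ell_x(\theta)=\mathbb P[X=x\mid\theta]$, and discard the outputs $x$ of probability zero. The map $\theta\mapsto\bar\theta$ does not increase $\ell_1$-distances, and the set of inputs is convex. Dividing a segment into adjacent steps shows that each $\ell_x$ is positive everywhere and that

$$|\log\ell_x(\theta)-\log\ell_x(\theta')|\le\epsilon+\frac\epsilon{b'}\|\theta-\theta'\|_1. \tag{10}$$

The joint density $f(\theta,x)$ of $(\theta,X)$ is the Gaussian density of $\theta$ multiplied by $\ell_x(\theta)$. For $\lambda>0$, define $T_x(\theta)_i=\theta_i+\lambda g(\theta_i,x_i)$. Each coordinate of this map is an increasing bi-Lipschitz bijection of $\mathbb R$. A change of variables therefore gives

$$\mathbb E\left[\frac{f(T_X(\theta),X)}{f(\theta,X)}\prod_{i=1}^n(1+\lambda g_i')\right]=1.$$

By Jensen's inequality, the logarithm of the integrand has non-positive expectation. Using (10) and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we obtain

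$$\lambda\sum_i\mathbb E\Big[g_i'-\frac{\theta_i-\mu}{\omega^2}\,g_i-\frac\epsilon{b'}|g_i|\Big]\le\epsilon+\frac{\lambda^2}2\sum_i\mathbb E\Big[(g_i')^2+\frac{g_i^2}{\omega^2}\Big].$$

Both $g$ and $\partial_tg$ are bounded. Taking $\lambda=n^{-1/2}$ and dividing by $\sqrt n$ completes the proof. ∎
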